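\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Proof of a Tight Multi-Agent Gap\\ for Submodular Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent submodular minimization one chooses a set from a family
$\F$ over $n$ elements and divides it among $k$ agents, each with its own
monotone submodular cost. Santiago and Shepherd proved that an
$\alpha$-approximation for one agent via the convex relaxation yields an
$O(\alpha\cdot\min\{k,\log^2 n\})$-approximation for $k$ agents. We give a
short proof in two steps. One call to the single-agent algorithm, on a
$0/1$-valued function, returns a feasible set on which the fractional
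solution is at least $1/\alpha$. The greedy set cover algorithm then divides
this set among the agents. The proof gives the better factor
$\alpha\cdot\min\{k,1+\ln n\}$, which answers their question of whether
$\log^2 n$ can be replaced by $\log n$.

\medskip
\noindent\textbf{Keywords:} submodular minimization, multi-agent gap,
Lov\'asz extension
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $V$ be a set of $n$ elements. We call $f:2^V\to\R_+$ \emph{submodular}
when $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$ for all $S,T\subseteq V$, and
\emph{monotone} when adding elements to a set never lowers its value.
Functions are accessed through value oracles and satisfy $f(\emptyset)=0$.
(The latter costs no generality, since subtracting $f(\emptyset)$ only makes
approximation harder.)

Fix a nonempty family $\F\subseteq 2^V$. The \emph{single-agent (SA)} problem
for a monotone submodular function $f$ is
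\[
\mathrm{SO}(\F)\qquad \min\ f(S):\ S\in\F .
\]
In the \emph{multi-agent (MA)} problem, introduced by Goel et al.~\cite{GKTW},
there are $k$ such functions $f_1,\dots,f_k$, and the chosen set has to be
split among them:
\[
\mathrm{MASO}(\F)\qquad
\min\ \sum_{i=1}^k f_i(S_i):\ S_1\uplus\cdots\uplus S_k\in\F ,
\]
where $\uplus$ stands for disjoint union. The factor lost in passing from the
first problem to the second is called the \emph{multi-agent gap}.

Santiago and Shepherd \cite[Theorem~1]{SS} showed that this gap is
$O(\min\{k,\log^2 n\})$ whenever the SA approximation is obtained via the
blocking convex relaxation (see Section~\ref{sec:formulations}). Our objective
is a simpler proof of this theorem. We do not revisit their results on
maximization.

\subsection{Our contributions}

We prove the theorem in the following stronger form. Here
$H_n=1+\frac12+\cdots+\frac1n\le 1+\ln n$ and $H_0=0$.

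\begin{theorem}
\label{thm:main}
If monotone $\mathrm{SO}(\F)$ minimization has a (polytime)
$\alpha(n)$-approximation via the blocking convex relaxation, then monotone
$\mathrm{MASO}(\F)$ minimization has a (polytime)
$\alpha(n)\cdot\min\{k,H_n\}$-approximation.
\end{theorem}

The proof in \cite{SS} first assigns elements to agents and then selects a
feasible set. The assignment therefore has to handle fractional values of all
magnitudes. Small values are discarded, and the others are rounded to powers of
two and sorted into $O(\log n)$ bins. Each bin is scaled up, passed to a
randomized rounding theorem of Chekuri and Ene \cite{CE}, and scaled down. The
bins are recombined by convexity, and the SA algorithm is run on an objective
built from the result. The factor $k$ comes from a separate argument.

We reverse the order and select the feasible set first. The hypothesis
guarantees a feasible set all of whose fractional values are at least
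$1/\alpha$ (Lemma~\ref{lem:threshold}), so only one scale matters. A single
greedy pass then gives both factors $k$ and $H_n$ (Lemma~\ref{lem:greedy}).
The reduction is deterministic and quotes no rounding theorem. As in
\cite{SS}, the relaxation itself is solved by the ellipsoid method.

Theorem~\ref{thm:main} answers the first open question in the conclusion of
\cite{SS}, which asks for a gap of $O(\log n)$. This order is best possible:
for $\F=\{V\}$ we have $\alpha=1$, while the MA problem contains set
cover~\cite{ST}.

\subsection{Related work}

\textbf{Single Agent Optimization.}
Iwata and Nagano \cite{IN} used the Lov\'asz extension to approximate covering
problems with submodular costs. When all minimal blocking sets have size at
most $\beta$, a $\beta$-approximation is known \cite{KY,IJB}. The work closest
to Lemma~\ref{lem:threshold} is that of Iyer, Jegelka and Bilmes \cite{IJB},
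who analyse threshold rounding for many families and show that its factors
match the integrality gaps. The test function in our lemma has the form
$\max_{v\in S}w(v)$, and such functions are known integrality gap examples
(see \cite{IJB} and \cite[Section~6.5]{JB}). What we add is to apply this
example to the multi-agent fractional solution, where it turns an arbitrary SA
algorithm into a threshold rule.

\medskip
\noindent\textbf{Multi-agent Problems.}
For $\F=\{V\}$, Svitkina and Tardos \cite{ST} gave a greedy
$(1+\ln n)$-approximation, and Chekuri and Ene \cite[Section~2]{CE} obtained
the factor $H_n$ against the convex relaxation. The algorithm and the averaging
step in Lemma~\ref{lem:greedy} are those of Chekuri and Ene. We include the
proof, with a small change in the accounting that also yields the factor $k$.
For the same family, Mizutani \cite{Miz} recently obtained the factor $k/2$ for
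$k\ge2$, which is optimal for fixed $k$ under the Unique Games Conjecture.

Thresholding followed by covering was used for vertex covers in \cite{GKTW} and
for families with bounded blockers in \cite[Theorem~2]{SS}. In both cases the
threshold comes from the structure of $\F$. The factor $k\alpha$ was extended
to multivariate objectives in \cite{SS2}. We know of no earlier $O(\log n)$ gap
for general families, and of no proof of the $O(\log^2 n)$ gap other than the
original one.

\section{Multi-agent submodular minimization}

We first fix the relaxations, then prove one lemma about each of them, and
finally combine the two. We write $\alpha=\alpha(n)\ge1$ throughout.

\subsection{The two formulations}
\label{sec:formulations}

For $z\in\R_+^V$ and $\theta>0$, the set $z^\theta=\{v:z(v)\ge\theta\}$ is a
\emph{level set} of $z$. The level sets form a chain, and at most $n$ of them
are nonempty. The \emph{Lov\'asz extension} \cite{Lov} of $f$ is
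\[
f^L(z)=\int_0^\infty f(z^\theta)\,d\theta .
\]
It satisfies $f^L(\chi^S)=f(S)$, where $\chi^S$ is the characteristic vector of
$S$. We write $z(S)=\sum_{v\in S}z(v)$.

Let $P=\{z\ge0:Az\ge r\}$, with $A$ and $r$ nonnegative and integral, be a
polyhedron that contains $\chi^S$ for every $S\in\F$. The \emph{blocking
relaxation} is the choice
\[
P^*(\F)=\{z\ge0:\ z(B)\ge1\text{ for all }B\in\B(\F)\},
\]
where the \emph{blocker} $\B(\F)$ is the collection of minimal sets meeting
every member of $\F$. Our proof works for any such $P$. The two convex programs
are
\begin{align*}
\text{(SA-LE)}\qquad &\min\ f^L(z):\ z\in P,\\
\text{(MA-LE)}\qquad &\min\ \sum_{i=1}^k f_i^L(z_i):\
   z_1+\cdots+z_k\in P,\ \ z_1,\dots,z_k\ge0 .
\end{align*}
Their values are lower bounds for $\mathrm{SO}(\F)$ and $\mathrm{MASO}(\F)$
respectively.

An \emph{$\alpha$-approximation via the relaxation} is an algorithm that, given
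any monotone submodular $f$, returns a set $S\in\F$ whose cost is at most
$\alpha$ times the value of (SA-LE). That is,
\begin{equation}
\label{eq:hyp}
f(S)\le\alpha f^L(z)\qquad\text{for all }z\in P .
\end{equation}
The rounding procedure assumed in \cite{SS} gives such an algorithm when it is
applied to an optimum of (SA-LE). In the polytime version, both solving (SA-LE)
and finding $S$ take polynomial time. It is standard that (MA-LE) can then be
solved in polynomial time too; see Appendix~\ref{app:solve}.

\subsection{Rounding (SA-LE) by a threshold}

\begin{lemma}
\label{lem:threshold}
Given $z\in P$, one call to an $\alpha$-approximation via the relaxation finds
a set $S\in\F$ with $z(v)\ge1/\alpha$ for all $v\in S$.
\end{lemma}

\begin{proof}
Let $D=\{v:z(v)<1/\alpha\}$ and let $h(T)=\min\{1,|T\cap D|\}$, a monotone
submodular function. Since $h(z^\theta)=1$ exactly when some $v\in D$ has
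$z(v)\ge\theta$, we get $h^L(z)=\max_{v\in D}z(v)<1/\alpha$, where an empty
maximum is $0$. Run the algorithm on $h$. By \eqref{eq:hyp} its output
satisfies $h(S)\le\alpha h^L(z)<1$, and so $S\cap D=\emptyset$.
\end{proof}

The lemma also holds for a randomized algorithm that satisfies \eqref{eq:hyp}
in expectation. The same inequality shows that $h$ vanishes on some member of
$\F$. Hence (SA-LE) has value $0$, and the output avoids $D$ with probability
one.

\subsection{Rounding (MA-LE) greedily}

\begin{lemma}
\label{lem:greedy}
Let $z_1,\dots,z_k\in\R_+^V$, and put $z=\sum_i z_i$ and $C=\sum_i f_i^L(z_i)$.
If $z(v)\ge1/\alpha$ for all $v\in S$, then in polynomial time we can find a
partition $S=S_1\uplus\cdots\uplus S_k$ with
$\sum_i f_i(S_i)\le\alpha\min\{k,H_n\}\,C$.
\end{lemma}

\begin{proof}
Let $R$ be the set of unassigned elements, initially $S$. In each round, choose
an agent $i$ and a level set $L$ of $z_i$ that meets $R$, so as to minimize
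$\rho=f_i(L)/|L\cap R|$. Assign $L\cap R$ to agent $i$, and repeat until $R$ is
empty. There are at most $n$ rounds, each with at most $kn$ candidates.

Consider one round. By minimality, $f_j(z_j^\theta)\ge\rho\,|z_j^\theta\cap R|$
for every agent $j$ and every $\theta>0$. Integrating over $\theta$ and summing
over $j$ gives $C\ge\rho\,z(R)\ge\rho|R|/\alpha$. Thus
\[
f_i(L)\le\alpha C\cdot q,\qquad\text{where } q=\frac{|L\cap R|}{|R|}.
\]

The level sets of $z_i$ form a chain, so a nonempty $S_i$ lies inside the
largest set $L$ chosen for agent $i$, and $f_i(S_i)\le f_i(L)$. The total cost
is therefore at most $\alpha C$ times the sum of $q$ over at most $k$ distinct
rounds. This sum is at most $k$, because $q\le1$. It is also at most $H_n$,
because $q\le H_{|R|}-H_{|R\setminus L|}$ and these differences telescope over
all the rounds.
\end{proof}

\subsection{A multi-agent gap of $\min\{k,H_n\}$}

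\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an optimal solution $z_1,\dots,z_k$ of (MA-LE). Its value $C$ is at most
the optimum of $\mathrm{MASO}(\F)$. Lemma~\ref{lem:threshold}, applied to
$z=\sum_i z_i\in P$, gives a set $S\in\F$ on which $z\ge1/\alpha$.
Lemma~\ref{lem:greedy} divides $S$ among the agents at cost at most
$\alpha\min\{k,H_n\}\,C$.
\end{proof}

\section{Conclusion}

Lemma~\ref{lem:threshold} also explains why general families behave like those
with bounded blockers, which are treated separately in \cite{SS}. Take
$P=P^*(\F)$ and $B\in\B(\F)$, and let $z$ equal $1/|B|$ on $B$ and $1$
elsewhere. Every other member of $\B(\F)$ has an element outside $B$, so
$z\in P$. The set given by the lemma meets $B$, and hence $|B|\le\alpha$. So
the hypothesis of Theorem~\ref{thm:main} already forces the blocker to be
$\alpha$-bounded.

Our argument needs the SA guarantee to be measured against the relaxation. It
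does not address the second question of \cite{SS}, which asks for a reduction
from an arbitrary SA approximation algorithm.

\appendix

\section{Solving the multi-agent relaxation}
\label{app:solve}

We record the standard reason why (MA-LE) is tractable whenever (SA-LE) is. As
usual, function values and individual constraints of $P$ have polynomial
encoding length. We use two classical facts.

\begin{enumerate}
\item For rational polyhedra described by inequalities of polynomial encoding
length, linear optimization and separation are polytime equivalent
\cite[Chapter~6]{GLS}.
\item For submodular $f$ and $z\ge0$, the value $f^L(z)$ is the maximum of the
linear forms
\[
\sum_{j=1}^n z(v_j)\bigl(f(\{v_1,\dots,v_j\})-f(\{v_1,\dots,v_{j-1}\})\bigr)
\]
over all orderings $v_1,\dots,v_n$ of $V$. Any ordering by nonincreasing $z$
attains the maximum \cite{Edm,Lov}.
\end{enumerate}

For modular $f$, solving (SA-LE) means minimizing a nonnegative linear function
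over $P$. A linear function with a negative coefficient is unbounded below on
$P$ along that coordinate. So the first fact gives a polytime separation
routine for $P$. Now write (MA-LE) as the problem of minimizing $\sum_i t_i$
subject to $z_i\ge0$, $\sum_i z_i\in P$ and $t_i\ge f_i^L(z_i)$. By the second
fact this is a linear program whose last group of constraints can be separated
by sorting. The first fact then yields an optimal solution in polynomial time.

\section{Restricted classes of objectives}
\label{app:restricted}

This appendix is not needed for Theorem~\ref{thm:main}. The proof in \cite{SS}
runs the SA algorithm only on a function
\[
g(S)=\sum_{i=1}^k f_i(S\cap V_i),\qquad V=V_1\uplus\cdots\uplus V_k .
\]
It therefore also applies to algorithms for a subclass of objectives that
contains these functions but perhaps not our test function $h$. This variant
too has a short greedy proof, without bins or randomness.

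\begin{proposition}
Let $z_1,\dots,z_k\in\R_+^V$, $z=\sum_i z_i$ and $C=\sum_i f_i^L(z_i)$. In
polynomial time we can find a partition of $V$ for which
$g^L(z)\le\min\{k,H_n^2\}\,C$.
\end{proposition}

\begin{proof}
Let $z|_T$ agree with $z$ on $T$ and vanish elsewhere, so that
$g^L(z)=\sum_i f_i^L(z|_{V_i})$. Each $f_i^L$ is a maximum of nonnegative linear
forms, and hence is monotone, positively homogeneous and subadditive. For the
factor $k$ we follow \cite{SS} and give each $v$ to an agent with largest
$z_i(v)$. Then $z|_{V_i}\le kz_i$.

For the factor $H_n^2$, assign the elements with $z(v)=0$ arbitrarily, and let
$R$ be the set of unassigned elements. For each agent $i$, sort $R$ by
nonincreasing share $z_i(v)/z(v)$. Let $T_{ij}$ consist of the first $j$
elements, and let $p_{ij}$ be the share of the $j$th one. Choose $i,j$ so as to
minimize $f_i^L(z|_{T_{ij}})/j$, and call the minimum $\rho$. Assign
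$T=T_{ij}$ to agent $i$, and repeat until $R$ is empty.

In any round, every pair $i,j$ satisfies $z_i\ge p_{ij}\,z|_{T_{ij}}$, and
therefore $f_i^L(z_i)/j\ge\rho\,p_{ij}$. The shares of each element add up to
one, so summing over $i$ and $j$ gives $H_nC\ge\rho|R|$. The set chosen in this
round thus has $f_i^L(z|_T)=\rho|T|\le H_nC\,|T|/|R|$. The fractions $|T|/|R|$
sum to at most $H_n$ over all rounds, and subadditivity finishes the proof.
\end{proof}

Apply the proposition to an optimum of (MA-LE), and run the SA algorithm on $g$
to get $S\in\F$. The sets $S_i=S\cap V_i$ then have total cost
$g(S)\le\alpha g^L(z)\le\alpha\min\{k,H_n^2\}\,C$.

\end{document}
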